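# Sharp Limits on Path Following for Groups of Axis-Aligned Magnetic Helical Microswimmers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohammadi and Spong studied straight-line path following for one helical microswimmer under unknown drift and a step-out constraint. This paper determines how far that problem extends to $N$ non-interacting swimmers that stay aligned with a common axis and share one field of bounded amplitude and arbitrary waveform. Let the step-out frequencies be at most $\Omega_{\rm SO}$, and let $e_{11}$ be the advance per radian. With a fixed axis, the best possible drift threshold for bounded cross-track errors is exactly $e_{11}\Omega_{\rm SO}/(2N-1)$, and exactly one choice of step-out frequencies achieves it. Steering the axis at rate $\nu$ adds at most $\pi e_{11}\nu/2$. Schemes that switch slowly between steadily rotating fields tolerate only $O(N^{-3/2})$. Practical convergence is impossible for $N\ge2$ at any bounded steering rate. The threshold follows from a complete description of the mean rotation rates that one field can produce, as a function of the step-out frequency.

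## 1 Introduction

A magnetic helical microswimmer converts the rotation of an external field into motion along its axis. It keeps pace with the field only up to its *step-out frequency*. Building on the model in [2], Mohammadi and Spong [1] ask for a controller that brings one swimmer arbitrarily close to a line, despite an unknown bounded drift, without exceeding this frequency. They combine integral line-of-sight guidance with a quadratic program over a ball, and they name formations of microrobots as a future direction.

In a group, all swimmers see the same field, but they need not experience the same drift. Swimmers of equal shape that rotate in synchrony cannot correct any difference in drift. The established remedy is to give them different step-out frequencies and to exceed some of these on purpose. Mahoney *et al.* [3] analyze this regime. Vach *et al.* [4] use it for independent steering, Howell *et al.* [5] for sorting, and Amoudruz and Koumoutsakos [6] for path planning. Their analytical strategies are assembled from the responses to steadily rotating fields. The learned policy in [6] also exploits misalignment between two swimmers, which lies outside the model used here. To our knowledge, neither the optimum over all waveforms nor the best choice of step-out frequencies has been determined.

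Our tools come from other subjects. The phase equation of a swimmer is the planar bicycle equation. Its linearization is due to Foote [7], and its link with solitons is developed in [8]. Li *et al.* [9] study the plateaus and monotonicity of its rotation number as a function of the bicycle length. Our necessary condition adapts the idea of Craig and Simon [10] that a nonnegative Lyapunov exponent constrains the density of states. The resulting potential inequality and its extremal measure appear, for positive densities of states, in soliton gas theory [11, 12]. Our waveforms are sine-Gordon multi-kinks, built by the classical interpolation method [13]. The short duration of symmetric multi-solitons was observed in [14], and the extent of KdV multi-solitons is bounded in [15]. What we add is that the potential inequality, applied to the *total variation* of the rotation profile, is both necessary and sufficient.

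**Contributions of the paper.** All results concern the aligned, non-interacting model of Section 2, in which the field has bounded amplitude and unrestricted bandwidth.

First, we characterize all attainable mean rotation profiles (Theorem 4.5).

Second, we find the exact disturbance margin of every group with a fixed axis. Its maximum over the step-out frequencies is $e_{11}\Omega_{\rm SO}/(2N-1)$, and steering at rate $\nu$ adds at most $\pi e_{11}\nu/2$ (Theorem 4.6). The impossibility half holds even when the drift is known in advance. The matching controller measures only the signs of the cross-track errors.

Third, we show that the practical convergence objective of [1] cannot be met by two or more swimmers at a bounded steering rate (Proposition 4.8).

Fourth, we show that slow switching between steady rotations falls short of the optimum by a factor at least of order $\sqrt N$ (Proposition 5.1). For large groups, confining the step-out frequencies to a narrow band costs only a logarithm of its relative width (Proposition 5.2).

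Section 2 gives the model and Section 3 the control problem. Section 4 solves it, Section 5 contains examples and comparisons, and Section 6 discusses limitations.

**Notation.** We write $\mathrm j=\sqrt{-1}$, $x_+=\max\{x,0\}$ and $\Omega=\Omega_{\rm SO}$. For a polynomial $Q$, the polynomial $\bar Q$ has the conjugate coefficients. For a function $\rho$ of bounded variation, $|d\rho|$ is its total variation measure. We set
$$G(\omega,\zeta)=\log\Big|\frac{\omega+\zeta}{\omega-\zeta}\Big|,\qquad G\mu(\omega)=\int G(\omega,\zeta)\,d\mu(\zeta),$$
with $G(\omega,\omega)=+\infty$ for $\omega>0$.

## 2 Dynamical Model of a Group of Magnetic Helical Microswimmers

Consider $N$ non-interacting swimmers in a plane. They have the same propulsion coefficient $e_{11}>0$ and carry permanent dipoles perpendicular to their axes. Their step-out frequencies at full field strength are
$$0<\Omega_1<\dots<\Omega_N\le\Omega .$$
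We call this list the *design*, and we put $\Omega_0=0$. The model of [1] rests on two hypotheses.

**H1)** Each swimmer rotates in synchrony with the field.

**H2)** Each swimmer is aligned with the commanded unit vector $\hat{\mathbf k}(t)$, to which the field is perpendicular.

We keep H2 and drop H1. Identify the plane perpendicular to $\hat{\mathbf k}$ with $\mathbb C$, using the normal to the plane of motion as the real axis. A *field* is a measurable function $b(t)\in\mathbb C$ with $|b|\le1$. Swimmer $i$ has position $\mathbf p_i$, roll angle $\phi_i$ and drift $\mathbf d_i$, and
$$\dot{\mathbf p}_i=e_{11}\dot\phi_i\,\hat{\mathbf k}+\mathbf d_i. \tag{1}$$
By the balance of magnetic and viscous torques [3], $\phi_i$ solves
$$\dot\phi=\omega\,\operatorname{Im}\big(b\,e^{-\mathrm j\phi}\big) \tag{2}$$
with $\omega=\Omega_i$.

Under the steady rotation $b=e^{\mathrm jft}$, $f>0$, the lag $\theta=ft-\phi$ obeys $\dot\theta=f-\omega\sin\theta$. The mean of $\dot\phi$ is therefore the familiar step-out curve
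$$r_f(\omega)=f-\sqrt{(f^2-\omega^2)_+}. \tag{3}$$
For $f\le\omega$ there is a locked solution with $\dot\phi=f$. On it, (1) is the model of [1] with input $\mathbf u=f\hat{\mathbf k}$.

**Remark 2.1.** Under H1, $\dot{\mathbf p}_2-\dot{\mathbf p}_1=\mathbf d_2-\mathbf d_1$ for every input. Dropping H1 is thus necessary for rejecting any differential drift.

Equation (2) can be linearized [7]. If $\omega$ is real and $y\neq0$ solves
$$\dot y=\tfrac{\omega}{2}\,b\,\bar y, \tag{4}$$
then $\phi=2\arg y$ solves (2). For $\omega\in\mathbb C$, define $a(t,\omega)$ and $c(t,\omega)$ by
$$\dot a=\tfrac\omega2\,b\,c,\qquad \dot c=\tfrac\omega2\,\bar b\,a,\qquad a(0,\omega)=1,\quad c(0,\omega)=0. \tag{5}$$

**Proposition 2.2.** *The function $a(t,\cdot)$ is even and entire, with $a(t,0)=1$ and $|a(t,\omega)|\le e^{t|\operatorname{Re}\omega|/2}$. For real $\omega$, $|a|\ge1$. Let $\Phi=2\arg a$ be the continuous branch for real $\omega$ that vanishes at $t=0$. Then every solution of (2) satisfies*
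$$|\phi(T)-\phi(0)-\Phi(T,\omega)|<\pi .$$

**Proof.** System (5) is linear and depends analytically on $\omega$. It is invariant under $(\omega,c)\mapsto(-\omega,-c)$, so $a$ is even. The growth bound follows from
$$\tfrac{d}{dt}(|a|^2+|c|^2)=2\operatorname{Re}\omega\,\operatorname{Re}(\bar abc)\le|\operatorname{Re}\omega|\,(|a|^2+|c|^2).$$
For real $\omega$, differentiation shows that $|a|^2-|c|^2=1$ and that $y=ay_0+\bar c\,\bar y_0$ solves (4). Taking $y_0=e^{\mathrm j\phi(0)/2}$ gives
$$y/y_0=a\big(1+\bar c\,e^{-\mathrm j\phi(0)}/a\big).$$
The last factor has positive real part at all times, which proves the claim. ∎

In particular, the increments of any two solutions of (2) over the same time interval differ by less than $2\pi$.

## 3 Control Problem Formulation and Solution Strategy

Assign to the swimmers $N$ parallel lines with unit normal $\hat{\mathbf n}$. By (1), the cross-track errors obey
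$$\dot\varepsilon_i=e_{11}\,w\,\dot\phi_i+d_i,\qquad w=\hat{\mathbf n}\cdot\hat{\mathbf k},\quad d_i=\hat{\mathbf n}\cdot\mathbf d_i. \tag{6}$$
Fix a steering rate $\nu\in[0,\infty)$. An *admissible input* is a field $b$ together with a Lipschitz axis satisfying $|\dot{\hat{\mathbf k}}|\le\nu$. The controller chooses the initial axis.

**Group Line Following Control (GLFC) Problem.** Given a design and $d^*\geq0$, find a causal controller with admissible inputs that keeps every $\varepsilon_i$ bounded. It must do so for all initial positions and roll angles, and for all measurable drifts with $|d_i(t)|\le d^*$. The controller may measure the full state.

The *disturbance margin* $D_\nu$ is the supremum of the $d^*$ for which this problem is solvable.

Let $\mathcal M$ be the set of finite positive measures $\mu$ on $(0,\Omega]$ such that
$$G\mu(\omega)\le\pi\omega\qquad\text{for all }\omega\in(0,\Omega]. \tag{7}$$
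Let $\mathcal K$ be the set of continuous functions $\rho:[0,\Omega]\to\mathbb R$ of bounded variation with $\rho(0)=0$ and $|d\rho|\in\mathcal M$. The set $\mathcal M$ is convex. Since $G\geq0$ for positive arguments, it contains every positive measure dominated by one of its members. Hence $\mathcal K$ is convex and symmetric.

**Solution Strategy.**

**Step 1:** We show that the rotation produced by any field, over any time interval, is described by a member of $\mathcal K$.

**Step 2:** We realize every member of $\mathcal K$ by open-loop pulses.

**Step 3:** We compute the margin, using Step 1 for the impossibility result and Step 2 for a sampled feedback.

**Step 4:** We show that bounded errors cannot be improved to arbitrarily small errors.

## 4 Group Line Following Control Problem Solution

### 4.1 Step 1: A constraint on every waveform

The measure $\mu_*=dr_\Omega$ below is, up to normalization, the soliton condensate density of [11, 12].

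**Lemma 4.1.** *(a) The measure $\mu_*=dr_\Omega$ belongs to $\mathcal M$. Every $\mu\in\mathcal M$ satisfies $\mu((0,x])\le x$ for $0<x\le\Omega$, and only $\mu_*$ has total mass $\Omega$.*

*(b) Members of $\mathcal M$ have no atoms. Every sequence in $\mathcal M$ has a subsequence whose distribution functions converge pointwise to that of a member of $\mathcal M$.*

**Proof.** (a) Write $\omega=\Omega\sin\alpha$ and $\zeta=\Omega\sin\beta$, with $\alpha,\beta\in(0,\pi/2]$. The Fourier series $\sum_{k\text{ odd}}k^{-1}\cos kx=-\frac12\log|\tan(x/2)|$ gives
$$G=4\sum_{k\text{ odd}}k^{-1}\sin k\alpha\,\sin k\beta\quad\text{in }L^2(d\alpha).$$
Therefore
$$\int_0^{\pi/2}G\,\sin k\alpha\,d\alpha=\frac\pi k\sin k\beta\qquad(k\text{ odd}). \tag{8}$$
Since $d\mu_*=\Omega\sin\alpha\,d\alpha$, the case $k=1$ says that $\mu_*$ satisfies (7) with equality.

Now sum (8) over $k=1,3,\dots,2J-1$, using $\sum\sin k\alpha=(1-\cos2J\alpha)/(2\sin\alpha)$. The function $G/\sin\alpha$ is integrable, and $\sum_{k\text{ odd}}k^{-1}\sin k\beta=\pi/4$. Letting $J\to\infty$, the Riemann–Lebesgue lemma gives $\int_0^{\pi/2}G\,d\alpha/\sin\alpha=\pi^2/2$ for every $\beta$. By Tonelli's theorem and (7),
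$$\frac{\pi^2}{2}\,\mu((0,\Omega])=\int_0^{\pi/2}\frac{G\mu(\Omega\sin\alpha)}{\sin\alpha}\,d\alpha\le\frac{\pi^2}{2}\,\Omega. \tag{9}$$
The same argument applies to the restriction of $\mu$ to $(0,x]$, with $x$ in place of $\Omega$.

Equality in (9) forces $G\mu=G\mu_*$ almost everywhere. By (8), the two measures then give the same integral to each $\sin k\beta$ with $k$ odd, and hence to each odd power of $\zeta$. Polynomials in $\zeta^2$ are dense in $C[0,\Omega]$, so $\zeta\,d\mu=\zeta\,d\mu_*$ and $\mu=\mu_*$.

(b) An atom would make $G\mu$ infinite at that point. By (a), any sequence has a subsequence converging weakly on $[0,\Omega]$, and the limit has no mass at $0$. The function $G(\omega,\cdot)$ is nonnegative and lower semicontinuous, so the limit satisfies (7). It is therefore atomless, and the distribution functions converge at every point. ∎

**Proposition 4.2.** *For every field and every $T>0$, the function $\rho_T=\Phi(T,\cdot)/T$ belongs to $\mathcal K$.*

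**Proof.** The function $\rho_T$ is smooth and vanishes at $0$. By Proposition 2.2, $a(T,\omega)$ is an entire function of $\omega^2$ of order at most $1/2$. Hadamard's factorization theorem gives
$$a(T,\omega)=\prod_k(1-\omega^2/z_k^2),$$
where $\operatorname{Re}z_k\ge0$ and no $z_k$ is real. Put $K_z(\zeta)=|\operatorname{Im}z|/|\zeta-z|^2$. Logarithmic differentiation yields, for $\zeta>0$,
$$|\partial_\zeta\Phi(T,\zeta)|\le2\sum_k\big(K_{z_k}(\zeta)-K_{z_k}(-\zeta)\big),$$
and every summand is nonnegative.

For real $s$, the Poisson formula reads $\int_{\mathbb R}\log|\zeta-s|\,K_z(\zeta)\,d\zeta=\pi\log|z-s|$. Since $G(\omega,\cdot)$ is odd, for $\omega>0$ we obtain
$$\int_0^\infty G(\omega,\zeta)\,|\partial_\zeta\Phi|\,d\zeta\le2\pi\sum_k\log\Big|\frac{\omega+z_k}{\omega-z_k}\Big| .$$

Zeros on the imaginary axis contribute nothing to this sum. The function $g(z)=a(T,z)e^{-Tz/2}$ is bounded by $1$ in the right half-plane. By the Schwarz lemma, it remains so after division by finitely many factors $(z-z_k)/(z+\bar z_k)$. Hence the sum is at most $-\log|g(\omega)|$. This is at most $T\omega/2$, because $|a(T,\omega)|\ge1$. Dividing by $T$ gives (7). ∎

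### 4.2 Step 2: Pulses that attain the constraint

The next proposition produces any staircase of turn counts. Its duration condition depends on where the steps are, but not on their signs.

**Proposition 4.3.** *Take nodes $0<\zeta_1<\dots<\zeta_n$ and signs $\sigma_k\in\{\pm1\}$. Put*
$$m(\omega)=\sum_{\zeta_k\le\omega}\sigma_k,\qquad U_k=\sum_{l\ne k}G(\zeta_k,\zeta_l).$$
*Suppose that $\tau>0$ satisfies*
$$\sum_k e^{U_k-\zeta_k\tau}\le\tfrac14. \tag{10}$$
*Then there is a smooth field on $[-\tau,\tau]$, with $|b|=1$, such that every solution of (2), for every $\omega\ge0$, satisfies*
$$|\phi(\tau)-\phi(-\tau)-2\pi m(\omega)|\le5\pi .$$

**Proof.** If $n=0$, take $b=1$. Assume $n\geq1$.

*Interpolation.* Put $\gamma_k(t)=\mathrm j(-1)^{k-1}\sigma_ke^{-\zeta_kt}$. Let $\mathcal L_t$ be the complex vector space of polynomials $Q$ of degree at most $n$ with
$$Q(\zeta_k)=\gamma_k(t)\,Q(-\zeta_k),\qquad k=1,\dots,n. \tag{11}$$
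For $Q\in\mathcal L_t$ we have
$$\tfrac12\big[Q(\omega)\bar Q(-\omega)+\bar Q(\omega)Q(-\omega)\big]=|Q(0)|^2\prod_k(1-\omega^2/\zeta_k^2). \tag{12}$$
Indeed, both sides have degree at most $2n$ and agree at $0$. Both vanish at each $\pm\zeta_k$, because $\gamma_k$ is imaginary.

At $\omega=\mathrm js$ with $s$ real, the left side of (12) equals $\frac12(|Q(\mathrm js)|^2+|Q(-\mathrm js)|^2)$. Thus $Q(0)=0$ implies $Q=0$. The square linear system consisting of (11) and $Q(0)=1$ therefore has a unique solution $P(t,\cdot)$, which is smooth in $t$. By (12), its coefficient $P_n$ of $\omega^n$ is nonzero. Define
$$b(t)=P_n(t)/\overline{P_n(t)} .$$

*A family of solutions.* The polynomial $Q=\partial_tP+\frac\omega2(P-b\bar P)$ has degree at most $n$ and vanishes at $0$. Differentiating (11) in $t$ shows that $\partial_tP+\frac\omega2P$ satisfies the relations (11). Conjugating (11) shows that $\omega\bar P$ does too. Hence $Q=0$, which means that $y=Pe^{\omega t/2}$ solves (4).

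The polynomial $P$ has no real zero. By (12), such a zero would be some $\pm\zeta_k$. By (11), $P$ would then vanish at both points, and (12) would have a double zero. So $\varphi=2\arg P$ has a continuous branch on $\mathbb R^2$ with $\varphi(t,0)=0$, and $\varphi(\cdot,\omega)$ solves (2).

*Counting turns.* Conjugating (11) also shows that $\omega\mapsto\bar P(t,-\omega)$ lies in $\mathcal L_{-t}$. By uniqueness, $P(-t,\omega)=\bar P(t,-\omega)$. For $\omega\ge0$ consider
$$R(\omega)=P(\tau,\omega)P(-\tau,\omega),\qquad \vartheta(\omega)=\tfrac12\big(\varphi(\tau,\omega)+\varphi(-\tau,\omega)\big).$$
Then $\vartheta$ is a continuous argument of $R$, with $\vartheta(0)=0$. By (12), $\operatorname{Re}R$ vanishes only at the nodes and changes sign at each. By (11), $R(\zeta_k)$ is a positive multiple of $\mathrm j(-1)^{k-1}\sigma_k$.

Write $m_k=\sigma_1+\dots+\sigma_k$, which has the parity of $k$, and $m_0=0$. Suppose that $|\vartheta-\pi m_{k-1}|<\pi/2$ on the gap preceding $\zeta_k$. This holds for $k=1$. The value of $R(\zeta_k)$ then forces $\vartheta(\zeta_k)=\pi m_{k-1}+\sigma_k\pi/2$. The sign change of $\operatorname{Re}R$ gives $|\vartheta-\pi m_k|<\pi/2$ on the next gap. By induction,
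$$|\vartheta(\omega)-\pi m(\omega)|\le\pi/2\qquad(\omega\ge0).$$

*The initial angle.* Put $\Pi(\omega)=\prod_k(1-\omega/\zeta_k)$ and expand in partial fractions:
$$F(\omega)=\frac{P(\tau,\omega)}{\Pi(\omega)}=1+\sum_k\frac{\alpha_k\,\omega}{\omega-\zeta_k},\qquad S=\sum_k|\alpha_k| .$$
We have $P(\tau,\zeta_k)=\alpha_k\zeta_k\Pi'(\zeta_k)$ and $|\Pi(-\zeta_k)/(\zeta_k\Pi'(\zeta_k))|=2e^{U_k}$. Hence (11) gives
$$|\alpha_k|=2e^{U_k-\zeta_k\tau}|F(-\zeta_k)|\le2e^{U_k-\zeta_k\tau}(1+S).$$
Summing and using (10) yields $S\le1$. Thus $|F(-\omega)-1|<1$ for all $\omega\ge0$. It follows that $P(-\tau,\omega)=\Pi(-\omega)\overline{F(-\omega)}$ has positive real part there, so $|\varphi(-\tau,\omega)|<\pi$.

Consequently the increment $\varphi(\tau,\omega)-\varphi(-\tau,\omega)=2\vartheta-2\varphi(-\tau,\omega)$ is within $3\pi$ of $2\pi m(\omega)$. By Proposition 2.2, the increment of any other solution differs from it by less than $2\pi$. ∎

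To verify (10), we place the nodes at quantiles of a measure $\mu\in\mathcal M$. Suppose that $\mu((\zeta_l,\zeta_{l+1}])=h$ for all $l<n$. The function $G(\zeta_k,\cdot)$ increases to the left of $\zeta_k$ and decreases to its right. So $hG(\zeta_k,\zeta_l)$ is at most its $\mu$-integral over the gap adjacent to $\zeta_l$ on the side of $\zeta_k$. These gaps are disjoint, and therefore
$$hU_k\le G\mu(\zeta_k)\le\pi\zeta_k. \tag{13}$$

**Corollary 4.4.** *Let $\rho\in\mathcal K$ and $0<\eta<1$. For all sufficiently large $T$ there is a smooth field on $[0,T]$ such that, for all $\omega\in[0,\Omega]$ and all initial angles,*
$$|\phi(T)-\phi(0)-T\rho(\omega)|\le5\eta\Omega T .$$

**Proof.** Let $\mu=|d\rho|$. Partition $(0,\Omega]$ into $J$ half-open cells of mass at most $\eta\Omega$, the first being $(0,\delta]$. Put $h=2\pi/((1-\eta)T)$. For $1\le k\le\mu((\delta,\Omega])/h$, let $\zeta_k$ be the least point with $\mu((\delta,\zeta_k])=kh$.

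With $\tau=T/2$, inequality (13) gives $U_k-\zeta_k\tau\le-\delta\eta T/2$. There are $O(T)$ nodes, so (10) holds for large $T$.

In each cell $C$ other than the first, the number of nodes differs from $\mu(C)/h$ by less than one. The increment of $\rho$ over $C$ has modulus at most $\mu(C)$. We can therefore choose the signs in $C$ so that $h\sum_{\zeta_k\in C}\sigma_k$ is within $h$ of that increment. Allowing for the first cell and for the cell containing $\omega$, we get
$$|hm(\omega)-\rho(\omega)|\le3\eta\Omega+Jh .$$
Since $|\rho|\le\Omega$, this implies $|2\pi m-T\rho|\le4\eta\Omega T+2\pi J$. Proposition 4.3 completes the proof. ∎

**Theorem 4.5.** *For $\rho:[0,\Omega]\to\mathbb R$, the following are equivalent.*

*(a) There is a field on $[0,\infty)$ under which the solutions of (2) satisfy $\phi(t)/t\to\rho(\omega)$ for every $\omega\in[0,\Omega]$.*

*(b) The function $\rho$ is continuous and of bounded variation, $\rho(0)=0$, and*
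$$\int_0^\Omega\log\Big|\frac{\omega+\zeta}{\omega-\zeta}\Big|\,|d\rho|(\zeta)\le\pi\omega\qquad\text{for all }\omega\in(0,\Omega].$$

**Proof.** Assume (a). By Proposition 2.2, $\rho_T\to\rho$ pointwise, so $\rho(0)=0$. By Proposition 4.2 and Lemma 4.1(b), the measures $|d\rho_T|$ converge to some $\mu\in\mathcal M$ along a sequence $T\to\infty$. Then $|\rho(y)-\rho(x)|\le\mu((x,y])$ for all $x<y$. Hence $\rho$ is continuous and $|d\rho|\le\mu$, which gives (b).

Assume (b). For each $l\ge2$, take a pulse from Corollary 4.4 with $\eta=1/l$, and call its length $T_l$. Play these pulses in order, repeating the $l$th until the elapsed time exceeds $lT_{l+1}$. The relative errors of the completed pulses tend to zero. The length of the pulse in progress at time $t$ is $o(t)$. This gives (a). ∎

Condition (b) involves only $|d\rho|$. Thus the slope of an attainable profile can be reversed on any collection of frequency intervals, and the result is still attainable.

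### 4.3 Step 3: The disturbance margin

For a given design, define
$$V=\max_{\mu\in\mathcal M}\ \min\Big\{\mu((0,\Omega_1]),\ \tfrac12\mu((\Omega_1,\Omega_2]),\ \dots,\ \tfrac12\mu((\Omega_{N-1},\Omega_N])\Big\}. \tag{14}$$
The maximum exists by Lemma 4.1(b). It is positive, as the choice $\mu=\mu_*$ shows.

**Theorem 4.6.** *Consider the dynamics (2), (6) with any $N\ge1$ and any steering rate $\nu\ge0$.*

*(a) Every design satisfies*
$$e_{11}V\le D_\nu\le e_{11}\Big(V+\frac{\pi\nu}2\Big). \tag{15}$$
*In particular, $D_0=e_{11}V$.*

*(b) Every design satisfies $V\le\Omega_{\rm SO}/(2N-1)$. Equality holds if and only if*
$$\Omega_i=\Omega_{\rm SO}\sqrt{1-\Big(\frac{2N-2i}{2N-1}\Big)^2},\qquad i=1,\dots,N. \tag{16}$$

*(c) For $d^*<e_{11}V$, the GLFC problem is solved by a controller with Lipschitz inputs that only samples the signs of the $\varepsilon_i$ periodically. The ultimate error bound is independent of the initial state. Suppose also that $\nu>0$, $\lambda>0$ and $(1+\lambda)d^*<e_{11}V$. Then the controller can propel every swimmer along its line at a mean speed, relative to its drift, arbitrarily close to $e_{11}\Omega_1\lambda/(1+\lambda)$.*

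**Proof.** *The upper bound in (a).* Take the constant drifts $d_i=(-1)^id$ with $d>0$. We show that, for every admissible input, every initial state and every $T>0$,
$$E:=\max_i|\varepsilon_i(T)-\varepsilon_i(0)|\ge\Big(d-e_{11}V-\frac{\pi e_{11}\nu}2\Big)T-\pi e_{11}. \tag{17}$$

Let $\mathcal K_N\subset\mathbb R^N$ be the convex symmetric set of vectors $(\rho(\Omega_i))_i$ with $\rho\in\mathcal K$. Distances below are in the maximum norm. Write
$$w(t)=\frac12\int_{-1}^1\operatorname{sgn}(w(t)-s)\,ds .$$
Let $n(s)$ count the solutions of $w(t)=s$ in $[0,T]$. Banach's indicatrix formula gives $\int n(s)\,ds=\int_0^T|\dot w|\,dt\le\nu T$.

For almost every $s$, the interval $[0,T]$ splits into at most $n(s)+1$ pieces inside which $\operatorname{sgn}(w-s)$ is constant. Apply Propositions 2.2 and 4.2 on each piece. By convexity and symmetry, the vector
$$\Big(\frac1T\int_0^T\operatorname{sgn}(w-s)\,\dot\phi_i\,dt\Big)_i$$
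is within $\pi(n(s)+1)/T$ of $\mathcal K_N$. The distance to a convex set is a convex function. Averaging over $s$ therefore shows that $(T^{-1}\int_0^Tw\dot\phi_i\,dt)_i$ is within $\pi\nu/2+\pi/T$ of $\mathcal K_N$.

On the other hand, (6) gives
$$(-1)^{i-1}\frac1T\int_0^Tw\dot\phi_i\,dt\ge\frac{d-E/T}{e_{11}} .$$
So for every $v<(d-E/T)/e_{11}-\pi\nu/2-\pi/T$, some $\rho\in\mathcal K$ satisfies $(-1)^{i-1}\rho(\Omega_i)\ge v$ for all $i$. Using $\mu=|d\rho|$ in (14) gives $v\le V$. This proves (17), and with it the upper bound.

*Part (c) and the lower bound in (a).* Let $\mu$ attain (14). For each $\mathbf s\in\{\pm1\}^N$ there is a profile $\rho^{\mathbf s}\in\mathcal K$ with $\rho^{\mathbf s}(\Omega_i)=-s_iV$. To construct it, take $d\rho^{\mathbf s}$ to be a constant multiple of $\mu$ on each $(\Omega_{i-1},\Omega_i]$. The required increments have modulus $V$ on the first interval and at most $2V$ on the others, so these multiples lie in $[-1,1]$. Corollary 4.4 gives pulses for all these profiles, with a common length $T$.

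Fix $\lambda\ge0$ with $(1+\lambda)d^*<e_{11}V$. For $\nu>0$, put $T_1=\pi/(2\nu)$, start with the axis along the lines, and repeat the following cycle.

1. Sample $s_i=\operatorname{sgn}\varepsilon_i$, with $\operatorname{sgn}0=1$.
2. Turn the axis to $\hat{\mathbf n}$ in time $T_1$.
3. Apply the pulse for $\rho^{\mathbf s}$.
4. Turn the axis back along the lines in time $T_1$.
5. Apply $b=e^{\mathrm j\Omega_1t}$ for time $\lambda T$.

In stages 2 and 4, interpolate $b$ linearly between its adjacent values. The input is then admissible and Lipschitz. For $\nu=0$, keep the axis at $\hat{\mathbf n}$ and take $\lambda=0$ and $T_1=1/\Omega$.

A cycle lasts $T_c=(1+\lambda)T+2T_1$, and $w=0$ in stage 5. The change $\Delta\varepsilon_i$ over one cycle therefore satisfies
$$s_i\,\Delta\varepsilon_i\le-e_{11}VT+5e_{11}\eta\Omega T+2e_{11}\Omega T_1+d^*T_c .$$
Choose $\eta$ small and then $T$ large, so that the right side is a negative constant. Within a cycle, $\varepsilon_i$ changes by at most $L=(e_{11}\Omega+d^*)T_c$. The sampled errors thus enter $[-L,L]$ after finitely many cycles and stay there. Hence $\limsup_{t\to\infty}|\varepsilon_i|\le2L$.

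In stage 5, every swimmer has a locked solution, so each $\phi_i$ advances by $\Omega_1\lambda T$ up to an error of $2\pi$. Stage 3 produces no propulsion along the lines. Stages 2 and 4 together produce at most $2e_{11}\Omega T_1$. Taking $T$ large gives the stated speed.

*Part (b).* A maximizer in (14) has mass at least $(2N-1)V$. Lemma 4.1(a) gives the inequality. Equality forces $\mu=\mu_*$ and
$$r_\Omega(\Omega_i)=\frac{(2i-1)\,\Omega}{2N-1}\quad\text{for all }i,$$
which is (16). Conversely, $\mu_*$ attains equality for this design. ∎

**Remark 4.7.** The upper bounds also hold for swimmers with different coefficients $0<|e_i|\le e_{11}$, including opposite handedness. To see this, multiply the $i$th drift by $e_i/e_{11}$ and rescale $\varepsilon_i$.

A term of order $\nu$ is needed in (17). Take $w=\cos\nu t$, $b=-\cos\nu t$ and $\phi_i(0)=s_i\pi/2$. Then $\sin\phi_i=s_i\operatorname{sech}(\Omega_i\nu^{-1}\sin\nu t)$, and the mean of $w\dot\phi_i$ is
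$$s_i\,\frac\nu\pi\int_{-\Omega_i/\nu}^{\Omega_i/\nu}\sqrt{1-(\nu u/\Omega_i)^2}\,\operatorname{sech}u\,du .$$
This equals $s_i\nu(1+o(1))$ as $\nu/\Omega_1\to0$, uniformly in $N$.

### 4.4 Step 4: Practical convergence is impossible

**Proposition 4.8.** *Let $N\ge2$, and let $d_1=-d$ and $d_2=d$ for a constant $d>0$. For every admissible input and every initial state,*
$$\limsup_{t\to\infty}\max\{|\varepsilon_1|,|\varepsilon_2|\}\ge E_0:=\frac{d^2}{16\,e_{11}\Omega\,(\Omega+\nu)} .$$

**Proof.** Suppose that $|\varepsilon_1|,|\varepsilon_2|\le E<E_0$ for all $t\ge t_0$. Put
$$\delta=\frac d{e_{11}\Omega},\qquad\kappa=\frac1{\Omega_1}+\frac1{\Omega_2},\qquad \chi=|w|\,\big|e^{\mathrm j\phi_1}-e^{\mathrm j\phi_2}\big| .$$
The function $\chi$ has Lipschitz constant at most $2(\Omega+\nu)$. The function $\xi=\varepsilon_2/\Omega_2-\varepsilon_1/\Omega_1$ satisfies $|\xi|\le\kappa E$ and $\dot\xi\ge\kappa d-e_{11}\chi$. Since $\kappa\ge2/\Omega$, we have $\dot\xi\ge\kappa d/2$ whenever $\chi\le\delta$.

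Suppose that $\chi\le\delta/2$ at some time after $t_0$. Then $\chi\le\delta$ for a further time $\ell=\delta/(4(\Omega+\nu))$. This gives $2\kappa E\ge\kappa d\ell/2$, that is, $E\ge E_0$, a contradiction.

Hence $\chi>\delta/2$ for all $t\ge t_0$. Then $w$ has constant sign and $|w|>\delta/4$. Also, $\psi=\phi_2-\phi_1$ avoids $2\pi\mathbb Z$ and is therefore bounded. So $H=(\varepsilon_2-\varepsilon_1)/w-e_{11}\psi$ is bounded. But (6) gives
$$w\dot H=2d-(\varepsilon_2-\varepsilon_1)\frac{\dot w}w\ge2d-\frac{8E\nu}\delta\ge\frac{3d}2 .$$
Since $|w|\le1$ and $w$ has constant sign, $H$ is unbounded. This is again a contradiction. ∎

## 5 Design Examples and Comparison with Steady Rotation

All values in this section come from closed formulas rather than simulations.

**Explicit pulses for the optimal design.** Take the design (16) and an integer $q\ge1$. Put $n=(2N-1)q$ and
$$\zeta_k=\Omega\sqrt{1-\Big(1-\frac{k-1/2}{n}\Big)^2},\qquad\tau=\frac{\pi n+3\sqrt n}{\Omega}.$$
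These nodes are quantiles of $\mu_*$ with $h=\Omega/n$, and $\zeta_k\ge\Omega\sqrt{(k-1/2)/n}$. By (13), the sum in (10) is at most
$$\sum_{k\ge1}e^{-3\sqrt{k-1/2}}\le e^{-3/\sqrt2}+\int_{1/2}^\infty e^{-3\sqrt x}\,dx<0.21 .$$
There are $q$ nodes below $\Omega_1$ and $2q$ in each later gap. So one pulse of duration $2\tau$ turns each swimmer $q$ times in its own prescribed direction. The error is at most $2.5$ turns, whatever the initial angles.

**Equal spacing is not optimal even in order.** For $\omega<\zeta$ we have $G(\omega,\zeta)\ge2\omega/\zeta$. Letting $\omega\to0$ in (7) gives $\int d\mu/\zeta\le\pi/2$. For the design $\Omega_i=i\Omega/N$, it follows that
$$V\le\frac{\pi\Omega}{2N\big(2\sum_{i\le N}i^{-1}-1\big)}=O\Big(\frac{\Omega}{N\log N}\Big).$$

**Steady rotation.** Let $\mathcal S$ be the closed convex hull, under pointwise convergence, of the profiles $\pm r_f$ with $f>0$. It also covers reduced amplitudes $\beta\le1$, because $r_f(\beta\omega)=\beta r_{f/\beta}(\omega)$.

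Consider a scheme that holds the axis, frequency and amplitude constant over long dwell times. In the limit of long dwell times, its mean cross-track propulsion is $(e_{11}\rho(\Omega_i))_i$ for some $\rho\in\mathcal S$. To cancel the drifts $d_i=(-1)^ie_{11}v$, it needs an alternating profile.

**Proposition 5.1.** *For any design, suppose that $\rho\in\mathcal S$ and $(-1)^{i-1}\rho(\Omega_i)\ge v>0$ for all $i$. Then $v<\Omega/(2N-1)$ if $N\ge2$, and*
$$v\le5\,\Omega\,(N-2)^{-3/2}\quad\text{if }N\ge3 .$$

**Proof.** Put $\Lambda\rho=\sum_i(-1)^{i-1}(\rho(\Omega_i)-\rho(\Omega_{i-1}))$, so that $\Lambda\rho\ge(2N-1)v$. We have $|\Lambda r_f|\le r_f(\Omega)\le\Omega$. The first inequality is strict for $f=\Omega$ and $N\ge2$. The second is strict for $f\ne\Omega$. Moreover, $\Lambda r_f$ is continuous in $f$ and tends to zero as $f\to0$ or $f\to\infty$. Hence $\sup_f|\Lambda r_f|<\Omega$, which proves the first claim.

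For the second, use the variable $x=\omega^2$. For $2\le i\le N-1$, let $I_i=[\Omega_{i-1}^2,\Omega_{i+1}^2]$. Let $L_ig$ be the error at $\Omega_i^2$ of the linear interpolant of $g$ between the ends of $I_i$. The lengths of the $I_i$ sum to at most $2\Omega^2$. So at least $(N-2)/2$ of them have length at most $h=4\Omega^2/(N-2)$. Let $\sum'$ run over these indices. Alternation gives
$$\textstyle\sum'|L_i\rho|\ge(N-2)v .$$

Write $r_f=f-g$ with $g(x)=\sqrt{(f^2-x)_+}$. Split $g$ into $g_1=\min\{g,\sqrt h\}$ and $g_2=(g-\sqrt h)_+$. The total variation of $g_1$ is at most $\sqrt h$, and that of $g_2'$ is at most $1/\sqrt h$. Taking variations over the interior of $I_i$, we have
$$|L_ig_1|\le\operatorname{Var}g_1,\qquad|L_ig_2|\le\tfrac14|I_i|\operatorname{Var}g_2' .$$
Each point lies in at most two of these interiors. Hence $\sum'|L_ir_f|\le\frac52\sqrt h$. This bound passes to $\mathcal S$, so $(N-2)v\le5\Omega/\sqrt{N-2}$. ∎

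**Nearly equal step-out frequencies.** Suppose that fabrication confines the design to a band $[\Omega_-,\Omega]$ with $0<\Omega_-<\Omega$. Let
$$A=\operatorname{AGM}(\Omega+\Omega_-,\ \Omega-\Omega_-),$$
where AGM denotes the arithmetic–geometric mean.

**Proposition 5.2.** *The maximum of $\rho(\Omega)-\rho(\Omega_-)$ over attainable profiles is $A$. For $N\ge2$, every design in the band has $V\le A/(2N-2)$. Some design in the band has $V\ge A/(2N-2+A/\Omega_-)$.*

**Proof.** Let $\phi_+$ and $\phi_-$ solve (2) for $\Omega$ and $\Omega_-$, and put $\psi=\phi_+-\phi_-$. Then $\dot\psi=\operatorname{Im}(bZ)\le|Z|$, where $Z=\Omega e^{-\mathrm j\phi_+}-\Omega_-e^{-\mathrm j\phi_-}$ and
$$|Z|^2=(\Omega-\Omega_-)^2\cos^2\tfrac\psi2+(\Omega+\Omega_-)^2\sin^2\tfrac\psi2 .$$
Gauss's integral formula for the AGM gives $\int_0^{2\pi}d\psi/|Z|=2\pi/A$. Hence $\limsup\psi/t\le A$. Applying Theorem 4.5 to the profile $\rho(\omega)=\mu((0,\omega])$ shows that $\mu((\Omega_-,\Omega])\le A$ for every $\mu\in\mathcal M$. This proves both upper bounds.

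The feedback $b=\mathrm j\bar Z/|Z|$ gives $\psi/t\to A$. By Propositions 2.2 and 4.2 and Lemma 4.1(b), some $\mu_1\in\mathcal M$ then has mass $A$ on the band. Its distribution function is an attainable profile that achieves the maximum.

Finally, $dr_{\Omega_-}\in\mathcal M$ by (3) and Theorem 4.5. With $v=A/(2N-2+A/\Omega_-)$, the convex combination
$$\frac{(2N-2)v}{A}\,\mu_1+\frac v{\Omega_-}\,dr_{\Omega_-}$$
has mass at least $v$ on $(0,\Omega_-]$ and mass $(2N-2)v$ on the band. Take $\Omega_1=\Omega_-$, and place the other frequencies at successive mass increments of $2v$. ∎

For two swimmers at the ends of the band, (3) shows that the best steady rotation gives the rate difference $\sqrt{\Omega^2-\Omega_-^2}$. This is the geometric mean of the same two numbers. As the relative width $\epsilon=1-\Omega_-/\Omega$ tends to zero, it decays like $\Omega\sqrt{2\epsilon}$, whereas $A\sim\pi\Omega/\log(1/\epsilon)$.

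| Relative width $\epsilon$ | Best steady rotation | Best waveform |
|---|---|---|
| $10^{-1}$ | $0.436\,\Omega$ | $0.689\,\Omega$ |
| $10^{-2}$ | $0.141\,\Omega$ | $0.468\,\Omega$ |
| $10^{-4}$ | $0.014\,\Omega$ | $0.278\,\Omega$ |

In particular, as $N\to\infty$, a suitable design with a spread of only 1% retains about 47% of the optimal fixed-axis margin.

## 6 Concluding Remarks and Future Research Directions

Within the aligned model, the path following problem of [1] extends to groups with two unavoidable losses. Practical convergence must be weakened to bounded error. The tolerable drift falls from $e_{11}\Omega_{\rm SO}$ to at best $e_{11}\Omega_{\rm SO}/(2N-1)$, a value that is exact for a fixed axis and in the limit of slow steering. For a fixed $\nu>0$, we have located the margin only within the interval (15).

The model has limitations. We assume H2 while the swimmers are out of step, and free swimmers may tilt in that regime. Our bounds do not cover controllers that exploit such tilting, or those that use field gradients or interactions. The construction also requires known step-out frequencies, and its pulses are smooth but not limited in bandwidth.

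Natural next questions are the exact dependence of the margin on $\nu$, the effect of a bandwidth limit, and the smallest ultimate error for a given drift below the margin.
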